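\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erf}{erf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ca}{\mathsf{C}}
\newcommand{\Ra}{\mathsf{R}}

\begin{document}

\title{An Elementary Proof of the Capacity Bounds for\\ Diffusion-Based Molecular Timing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farsad, Murin, Eckford, and Goldsmith bounded the capacity of the diffusion-based molecular timing (DBMT) channel with one particle per slot and a finite particle lifetime. Their lower bound rests on the entropy power inequality (EPI). This note proves both of their bounds, for all parameter values and with the same constants, without invoking the EPI. Two independent noise samples are mapped to two copies of the channel output, each sample generating the input for the other. The lower bound then follows from a $2\times2$ determinant, subadditivity of entropy, and Jensen's inequality. Omitting the last of these steps gives a stronger bound.
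\end{abstract}

\section{Introduction}

In a molecular timing channel, a message determines when particles are released, and the receiver sees when they arrive. Related models include timing through a queue \cite{queues} and diffusion with drift \cite{aign}. Farsad, Murin, Eckford, and Goldsmith \cite{fmeg} treated diffusion without drift, for particles that disappear after a fixed lifetime. Their main result \cite[Thm.~3]{fmeg} is a pair of explicit bounds on the capacity in bits per second.

Apart from standard coding arguments, the upper bound needs only the fact that the output lies in a bounded interval. The difficulty is in the lower bound, which requires
\begin{equation}\label{eq:goal}
2^{2h(X+Z)}\ \ge\ a^2+2^{2h(Z)}
\end{equation}
for an input $X$ uniform on $[0,a]$ and independent truncated L\'evy noise $Z$. Both \cite{fmeg} and its extended version \cite{journal} obtain \eqref{eq:goal} by quoting Shannon's EPI \cite{shannon48}.

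The classical proofs of the EPI use Fisher information along the heat flow \cite{stam} or the sharp Young inequality \cite{lieb}. The simplest proof known to us is Rioul's \cite{rioul1,rioul2}, which is related to Barthe's proof of Young's inequality \cite{barthe} and is also the starting point of the recent stability result \cite{egk}. Rioul passes to Lieb's weighted form of the EPI and reduces to smooth positive densities. He then writes both summands as monotone images of Gaussians, rotates the Gaussian pair, and changes variables conditionally on one rotated coordinate.

We prove \eqref{eq:goal} directly from the noise distribution function $F$. For independent noise samples $Z_1,Z_2$, each of
\[
Z_1+aF(Z_2)\qquad\text{and}\qquad Z_2+a\bigl(1-F(Z_1)\bigr)
\]
has the law of $X+Z$. The map from $(Z_1,Z_2)$ to this pair is one-to-one, and its Jacobian is $1+a^2F'(Z_1)F'(Z_2)$. The two terms of this Jacobian become the two terms of \eqref{eq:goal}. No weighted reformulation, smoothing, Gaussian variable, rotation, or inverse distribution function is needed.

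Two ingredients are borrowed. Combining a monotone change of variables with Jensen's inequality is Rioul's method. In \cite[Sec.~VI]{rioul2} he also allows non-Gaussian reference variables, and uses them to derive a reverse inequality. Applying subadditivity to two coordinates with a common law appears in the short proof of the EPI for symmetric, identically distributed summands given by Wang and Madiman \cite{wm}. Our contribution is to make each summand the reference variable for the other, with one of the two maps decreasing. The second coordinate then has the law of the output without any symmetry assumption. We have not found this choice in the literature.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:cap} supplies the coding theorem, and Section~\ref{sec:bounds} evaluates the noise entropy and proves the bounds. The coding argument and the entropy evaluation are routine; they are included so that no result of \cite{fmeg,journal} is assumed. Section~\ref{sec:compare} compares the bounds, and Section~\ref{sec:concl} concludes.

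\textbf{\textsl{Notation}:} We write $\log$ and $\ln$ for the binary and natural logarithms, $h(\cdot)$ for differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. Euler's constant is $\gamma$. We use the elementary properties of $h$ and $I$, including Fano's inequality, as in \cite{ct}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{The Molecular Timing Channel}

The model is that of \cite{fmeg}. Fix a particle lifetime $0<\tau_n<\infty$. The transmitter selects a symbol interval $\tau_x>0$, and time is divided into slots of length
\[
L\triangleq\tau_x+\tau_n .
\]
We measure time from the start of the current slot. One particle is released at a time $X\in[0,\tau_x]$, and the receiver observes
\begin{equation}\label{eq:channel}
Y=\begin{cases}X+T_n,&T_n\le\tau_n,\\ \phi,&T_n>\tau_n,\end{cases}
\end{equation}
where $\phi$ means that nothing arrived. The delays $T_n$ in different slots are independent, identically distributed, and independent of the inputs. No particle outlives its slot, so the channel is memoryless.

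\subsection{Capacity Formulation}

\begin{definition}[Code and Capacity]
A code of length $\ell$ and rate $\Ra$ consists of a choice of $\tau_x$, a list of $\lceil2^{\ell L\Ra}\rceil$ codewords in $[0,\tau_x]^\ell$, and a decoder. Its error probability $P_e$ is averaged over a uniform message $W$. The capacity $\Ca(\tau_n)$ is the supremum of the rates at which there are codes with $P_e\to0$ as $\ell\to\infty$.
\end{definition}

\subsection{The Diffusion-Based Channel}

In the DBMT channel the delay has the L\'evy density with scale $c>0$,
\[
f_{T_n}(t)=\sqrt{\frac{c}{2\pi t^3}}\,e^{-c/(2t)},\qquad t>0 .
\]
A particle arrives with probability
\[
p\triangleq\Pr\{T_n\le\tau_n\}=\erfc(s),\qquad s\triangleq\sqrt{c/(2\tau_n)} .
\]
Let $Z$ be independent of $X$ and distributed as $T_n$ given $T_n\le\tau_n$. Its density $f$ equals $f_{T_n}/p$ on $(0,\tau_n]$ and vanishes elsewhere. It is bounded, and continuous except at $\tau_n$.

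For any input law, $X+Z$ has the bounded density $g(y)=\E f(y-X)$, supported in $[0,L]$. Since $t\log t$ is bounded on bounded intervals, $\log f(Z)$ and $\log g(X+Z)$ are integrable. In particular, $h(Z)$ and $h(X+Z)$ are finite.

\section{The Capacity of the DBMT Channel}\label{sec:cap}

The following is \cite[Thm.~1]{fmeg}, written with a supremum. The proof uses Shannon's threshold decoder \cite{shannon57} and Fano's inequality.

\begin{theorem}\label{thm:cap}
For the channel \eqref{eq:channel},
\begin{equation}\label{eq:cap}
\Ca(\tau_n)=\sup_{\tau_x>0}\ \sup_{X\in[0,\tau_x]}\ \frac{p\,\bigl(h(X+Z)-h(Z)\bigr)}{\tau_x+\tau_n}.
\end{equation}
The inner supremum may be taken over all input laws, or over those with a density.
\end{theorem}

\begin{IEEEproof}
Fix an input law. The likelihood ratio of an output $y$ given an input $x$, relative to the output law, is $1$ at $y=\phi$ and $f(y-x)/g(y)$ otherwise. Call its logarithm $\imath(x;y)$. Then
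\[
I(X;Y)=\E\,\imath(X;Y)=p\,\bigl(h(X+Z)-h(Z)\bigr).
\]

\emph{Achievability.} Let $0\le L\Ra<\theta<I(X;Y)$, and draw all codeword symbols independently from the input law. Decode to the unique codeword with $\sum_k\imath(x_k;y_k)>\ell\theta$, if there is one. By the law of large numbers, the transmitted codeword passes this test with probability tending to one. For any other codeword the product of the likelihood ratios has mean one, so by Markov's inequality it passes with probability at most $2^{-\ell\theta}$. Since $\lceil2^{\ell L\Ra}\rceil2^{-\ell\theta}\to0$, some sequence of codebooks has $P_e\to0$.

\emph{Converse.} Let $S$ be the right side of \eqref{eq:cap}, taken over all input laws. Fano's inequality and memorylessness give
\[
(1-P_e)\,\ell L\Ra\le1+\sum_{k=1}^{\ell}I(X_k;Y_k)\le1+\ell LS .
\]
Divide by $\ell L\ge\ell\tau_n$ and let $\ell\to\infty$ to get $\Ra\le S$.

For the last assertion, replace $X$ by $(1-\epsilon)X+\epsilon X'$, where $X'$ is independent and uniform on $[0,\tau_x]$. This input has a density. As $\epsilon\to0$, the corresponding densities $g$ converge boundedly to the original one, except possibly at the countably many $y$ for which $y-\tau_n$ is an atom of $X$. Their entropies therefore converge.
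\end{IEEEproof}

The last assertion is not needed for the bounds.

\section{Bounds on the Capacity of the DBMT Channel}\label{sec:bounds}

\subsection{Characterizing $h(Z)$}

The bounds are expressed through $h(Z)=h(T_n\,|\,T_n\le\tau_n)$. The next formula is a rearrangement of \cite[Thm.~2 and Lemma~1]{fmeg}. It serves only to evaluate the bounds and plays no part in proving them.

\begin{lemma}\label{lem:ent}
Let
\[
G\triangleq{}_2F_2\bigl(\tfrac12,\tfrac12;\tfrac32,\tfrac32;-s^2\bigr)=\sum_{k\ge0}\frac{(-s^2)^k}{k!\,(2k+1)^2}.
\]
Then
\begin{multline*}
h(Z)\ln2=\ln\frac{pc\sqrt{\pi e}}{2}+\frac{s\,(e^{-s^2}-6G)}{p\sqrt\pi}\\
+\frac3p\Bigl(\frac\gamma2+\ln2+(1-p)\ln s\Bigr).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
The variable $U=\sqrt{c/(2T_n)}$ has density $2e^{-u^2}/\sqrt\pi$ on $u>0$. The particle arrives exactly when $U\ge s$, and $f_{T_n}(T_n)=2U^3e^{-U^2}/(c\sqrt\pi)$. Hence
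\[
h(Z)\ln2=\ln\frac{pc\sqrt\pi}{2}+\frac1p\,\E\bigl[U^2-3\ln U;\ U\ge s\bigr].
\]
Integration by parts gives
\begin{align*}
\E[U^2;\,U\ge s]&=\frac p2+\frac{se^{-s^2}}{\sqrt\pi},\\
\E[\ln U;\,U<s]&=(1-p)\ln s-\int_0^s\frac{\erf u}{u}\,du .
\end{align*}
Integrating the power series of $\erf$ shows that the last integral is $2sG/\sqrt\pi$. Finally, $\E\ln U=\Gamma'(\frac12)/(2\Gamma(\frac12))=-\gamma/2-\ln2$. Substitution yields the formula.
\end{IEEEproof}

\subsection{Bounds on the Capacity}

The next lemma replaces the EPI.

\begin{lemma}\label{lem:key}
Let $Z$ take values in a bounded open interval $\mathcal I$, with a density $f$ that is bounded and continuous on $\mathcal I$. Let $X$ be independent of $Z$ and uniform on $[0,a]$, $a>0$. If $Z_1,Z_2$ are independent copies of $Z$, then
\begin{align}
2h(X+Z)&\ge2h(Z)+\E\log\bigl(1+a^2f(Z_1)f(Z_2)\bigr)\label{eq:key1}\\
&\ge\log\bigl(a^2+2^{2h(Z)}\bigr).\label{eq:key2}
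\end{align}
\end{lemma}

\begin{IEEEproof}
Let $F$ be the distribution function of $Z$, and put
\[
V_1=Z_1+aF(Z_2),\qquad V_2=Z_2+a\bigl(1-F(Z_1)\bigr).
\]
Since $F(Z_1)$ and $F(Z_2)$ are uniform on $[0,1]$, each $V_i$ has the law of $X+Z$.

The map $(z_1,z_2)\mapsto(v_1,v_2)$ is one-to-one. Indeed,
\[
v_1=z_1+aF\bigl(v_2-a+aF(z_1)\bigr),
\]
and the right side is strictly increasing in $z_1$. Thus $(v_1,v_2)$ determines $z_1$, and then $z_2$. The map is continuously differentiable on $\mathcal I^2$, with Jacobian
\[
J=\det\begin{pmatrix}1&af(z_2)\\-af(z_1)&1\end{pmatrix}=1+a^2f(z_1)f(z_2).
\]
So $(V_1,V_2)$ has density $f(z_1)f(z_2)/J$ at the image of $(z_1,z_2)$. Subadditivity of entropy gives
\[
2h(X+Z)\ge h(V_1,V_2)=2h(Z)+\E\log J,
\]
which is \eqref{eq:key1}. All terms are finite, because the densities are bounded and have bounded support, and $J\ge1$ is bounded.

The function $t\mapsto\log(1+2^t)$ is convex, and $\log\bigl(a^2f(Z_1)f(Z_2)\bigr)$ has mean $2\log a-2h(Z)$. By Jensen's inequality, $\E\log J\ge\log\bigl(1+a^22^{-2h(Z)}\bigr)$, which is \eqref{eq:key2}.
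\end{IEEEproof}

We now obtain the main theorem of \cite{fmeg}. Define
\begin{align*}
\Ra^{\mathrm{lb}}(\tau_x)&\triangleq\frac{p}{\tau_x+\tau_n}\Bigl(\tfrac12\log\bigl(\tau_x^2+2^{2h(Z)}\bigr)-h(Z)\Bigr),\\
\Ra^{\mathrm{ub}}(\tau_x)&\triangleq\frac{p}{\tau_x+\tau_n}\Bigl(\log(\tau_x+\tau_n)-h(Z)\Bigr).
\end{align*}
Both functions are continuous and nonnegative on $[0,\infty)$ and vanish at infinity. Their suprema over $\tau_x>0$ are therefore maxima over $\tau_x\ge0$.

\begin{theorem}\label{thm:main}
For every $c>0$ and $0<\tau_n<\infty$, the capacity of the single-particle DBMT channel satisfies
\[
\max_{\tau_x\ge0}\Ra^{\mathrm{lb}}(\tau_x)\ \le\ \Ca(\tau_n)\ \le\ \max_{\tau_x\ge0}\Ra^{\mathrm{ub}}(\tau_x).
\]
\end{theorem}

\begin{IEEEproof}
For the lower bound, take $X$ uniform in \eqref{eq:cap} and apply Lemma~\ref{lem:key} with $a=\tau_x$ and $\mathcal I=(0,\tau_n)$. For the upper bound, every input gives $X+Z\in[0,L]$, and hence $h(X+Z)\le\log L$.
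\end{IEEEproof}

\begin{rem}
The uniform input makes the map explicit, but the argument does not depend on it. Let $X,Z$ be any independent real variables, each with a density that is continuous and positive on an open interval and zero outside it. Assume that $h(X)$, $h(Z)$, and $h(X+Z)$ are finite. With $F_X,F_Z$ the distribution functions, put $\psi=F_X^{-1}\circ F_Z$ and $\chi=F_Z^{-1}\circ(1-F_X)$. Both coordinates of
\[
\bigl(X+Z,\ \chi(X)+\psi(Z)\bigr)
\]
have the law of $X+Z$. The map is one-to-one, since its second coordinate increases strictly with $z$ along each line $x+z=\text{const}$. Its Jacobian is $\psi'(z)+|\chi'(x)|$. Changing variables gives $\E\log\psi'(Z)=h(X)-h(Z)=-\E\log|\chi'(X)|$. Subadditivity and the convexity of $(u,v)\mapsto\log(2^u+2^v)$ now yield
\[
2h(X+Z)\ge\log\bigl(2^{2h(X)}+2^{2h(Z)}\bigr),
\]
which is the scalar EPI under these assumptions. In the notation of \cite[Eq.~(25)]{rioul2}, with summands $X,Y$, the corresponding choice of reference variables is $X^*\sim-Y$ and $Y^*\sim X$.
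\end{rem}

\section{Comparison of the Bounds}\label{sec:compare}

Using \eqref{eq:key1} in place of \eqref{eq:key2} shows that, for each $\tau_x>0$,
\begin{equation}\label{eq:better}
\Ca(\tau_n)\ \ge\ \frac{p\ \E\log\bigl(1+\tau_x^2f(Z_1)f(Z_2)\bigr)}{2(\tau_x+\tau_n)} .
\end{equation}
The right side is strictly larger than $\Ra^{\mathrm{lb}}(\tau_x)$. This is because $\log(1+2^t)$ is strictly convex and, for truncated L\'evy noise, $f(Z_1)f(Z_2)$ is not almost surely constant.

The agreement of the bounds for long symbol intervals, noted in \cite{fmeg,journal}, is also immediate. Since $\frac12\log(\tau_x^2+2^{2h(Z)})\ge\log\tau_x$,
\[
0\le\Ra^{\mathrm{ub}}(\tau_x)-\Ra^{\mathrm{lb}}(\tau_x)\le\frac{p}{\tau_x+\tau_n}\log\Bigl(1+\frac{\tau_n}{\tau_x}\Bigr).
\]
Thus $\Ra^{\mathrm{lb}}(\tau_x)/\Ra^{\mathrm{ub}}(\tau_x)\to1$ as $\tau_x\to\infty$, for fixed $c$ and $\tau_n$. This compares the two functions at a common $\tau_x$; it does not say that their maxima coincide.

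\section{Conclusions}\label{sec:concl}

We proved the single-particle DBMT capacity bounds of \cite{fmeg} from elementary properties of entropy. The step previously supplied by the EPI reduces to the Jacobian of one explicit map of the plane. The same computation gives the sharper lower bound \eqref{eq:better}, and Lemma~\ref{lem:key} applies unchanged to any noise with a bounded continuous density on a bounded interval.

\end{document}
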